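# Approximation of conditional densities by heteroscedastic regressions with constant mixing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what covariate-dependent variances can do in a mixture of normal regressions whose mixing probabilities are constant. The component means are polynomials of degree $D$, and the log variances are quadratic. Within a nonparametric class of smooth multivariate conditional densities, a density is a Kullback–Leibler limit of such mixtures with one fixed $D$ if and only if its conditional mean is a polynomial. For any infinitely differentiable conditional mean, the smallest Kullback–Leibler distance is asymptotically one half of the weighted least squares error of a polynomial fit to that mean. The conclusions fail for log-linear variances, for diagonal covariance matrices and for tails thinner than normal. A convergence rate in the number of components is also obtained.

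## 1. Introduction

This paper studies how flexible a mixture of parametric regressions can be when its mixing probabilities do not depend on covariates. Such a model is a mixture of experts [Jacobs et al. (1991)] without a gating function. With a gating function, very simple components approximate large classes of conditional densities; see Norets (2010), Norets and Pelenis (2014), Norets and Pati (2017) and Nguyen et al. (2020). Without one, the available results make each component nonparametric. Norets (2010) uses polynomial means of unbounded degree, while Barrientos, Jara and Quintana (2012) and Pati, Dunson and Tokdar (2013) use paths of stochastic processes. Wade, Inácio and Petrone (2023) survey both approaches.

Let $F$ be the distribution of a response $y\in R^d$ and covariates $x\in X=[0,1]^{d_x}$. Throughout, $x$ has a Lebesgue density bounded away from zero. The conditional density, mean and covariance matrix of $y$ are $f(y|x)$, $b(x)$ and $V(x)$. The Kullback–Leibler (KL) distances from $F$ to a conditional density $p$ and to a class $\mathcal M$ are
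$$
d_{\rm KL}(F,p)=\int\log\frac{f(y|x)}{p(y|x)}\,F(dy,dx),\qquad d_{\rm KL}(F,\mathcal M)=\inf_{p\in\mathcal M}d_{\rm KL}(F,p).
$$

Write $\phi(y,\mu,\Sigma)$ for the normal density with mean $\mu$ and covariance matrix $\Sigma$, and $\mathcal P_D$ for the $R^d$-valued polynomials in $x$ of total degree at most $D$. Model $\mathcal M_D$ consists of all finite mixtures
$$
p(y|x)=\sum_{j=1}^m\alpha_j\,\phi\bigl(y,\;P_j(x),\;e^{-\lambda_j|x-t_j|^2}\Sigma_j\bigr).\tag{1.1}
$$
Here $\alpha_j$ are constant probabilities, $P_j\in\mathcal P_D$, $\lambda_j\ge0$, $t_j\in R^{d_x}$, and $\Sigma_j$ is positive definite. The larger model $\mathcal M_D^*$ allows the covariance matrices to be arbitrary measurable positive definite functions of $x$.

Covariates can enter a mixture through the probabilities, the means or the variances. Norets (2010) shows that either of the first two channels is enough. He also shows that polynomials in a logit gate can be replaced by linear indices if components are added. To my knowledge, it has not been asked what the third channel can do, or whether it makes polynomials of bounded degree sufficient when there is no gate.

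The answer is that the variances can take care of everything except the conditional mean. Under smoothness and tail conditions, as $D\to\infty$,
$$
d_{\rm KL}(F,\mathcal M_D)=(1+o(1))\,\Gamma_D,\qquad
\Gamma_D=\frac12\min_{P\in\mathcal P_D}\int(b-P)'V^{-1}(b-P)\,F(dx).\tag{1.2}
$$
In particular, if the regression function is linear, the approximation error is exactly zero at a finite degree. This is so even when the variance, skewness and number of modes change with $x$ in a nonparametric way.

Section 2 represents the target density exactly by an infinite mixture. Section 3 derives (1.2) and a rate in $m$. Section 4 shows that simpler variances and thinner tails do not permit these results. Sections 5 and 6 relate the findings to earlier work and discuss their limits.

## 2. Infinite mixtures

In this section, I construct mixtures with a continuum of components that equal the target density. They cannot be used in practice, but the positive results for finite mixtures are deduced from them.

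Below, $C$ and $c$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants. The symbol $\partial_x^i\partial_y^j$ stands for any partial derivative of order $i$ in $x$ and $j$ in $y$. Let
$$
k=d_x+6,\qquad \rho(y)=f(y|0),\qquad \langle y\rangle=(1+|y|^2)^{1/2},\qquad \ell(y)=\langle y\rangle^\tau .
$$

**Assumption 2.1.** For some $\tau\in[-1,1]$:

1. $f(y|x)$ is positive and $k+3$ times continuously differentiable on $R^d\times X$, and
$$|\partial_x^i\partial_y^jf(y|x)|\le Cf(y|x)\,\ell(y)^{-j},\qquad i+j\le k+3 .$$
2. If $\tau<1$, then $y'\nabla\log\rho(y)\le-c|y|^{1-\tau}$ for all large $|y|$. If $\tau=1$, then $\rho(y)\asymp\langle y\rangle^{-d-q}$ for some $q>2$.

The function $\ell(y)$ is the distance over which the density changes by a bounded factor. The values $\tau=-1$, $0$ and $1$ correspond to normal, exponential and polynomial tails. Condition $q>2$ gives finite second moments, without which no finite normal mixture is at a finite KL distance [see Nguyen (2026)]. I have not tried to minimize the number of derivatives.

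For a positive weight $\omega(y)$ and a function $h(y,x)$ with $r$ continuous derivatives, define
$$
\|h\|_{r,\omega}=\max_{i+j\le r}\ \sup_{y,x}\ \frac{\ell(y)^j\,|\partial_x^i\partial_y^jh(y,x)|}{\omega(y)} .
$$
The first result concerns mixtures in which only the variances depend on $x$.

**Proposition 2.1.** *Under Assumption 2.1, there are a family of components $\phi_\theta(y|x)$ of the form in (1.1), with constant means, and a probability measure $G(d\theta)$ with the following properties.*

*(i) The density $p_0=\int\phi_\theta\,G(d\theta)$ satisfies $\|p_0\|_{k+3,\rho}<\infty$.*

*(ii) Suppose that $\|h\|_{k,\rho}<\infty$ and that*
$$
\int h(y,x)\,dy=0,\qquad\int y\,h(y,x)\,dy=0\qquad\text{for all }x.\tag{2.1}
$$
*Then $h=\int\phi_\theta\,H(\theta)\,G(d\theta)$ for every $x$ and almost every $y$, where $\sup|H|\le C\|h\|_{k,\rho}$ and $C$ does not depend on $h$.*

When $h$ is small, $(1+H)G$ is a probability measure. Hence the variances alone generate every small smooth perturbation of $p_0$ that leaves the mean unchanged.

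The proof is in the Appendix, and its idea is as follows. A component with a large $\lambda$ spreads its mass when $x$ is near $t$ and keeps the mass in place otherwise. It therefore acts as a gate that cannot move the center of mass. Conditions (2.1) allow $h$ to be written as a sum of second derivatives in $y$. The heat equation converts each of these into a change in the distribution of the variance that leaves the distribution of the mean alone. An explicit inversion formula then produces that change from log-quadratic functions of $x$.

**Proposition 2.2.** *Under Assumption 2.1, there are $D_0$ and $\delta>0$ with the following property. Let $D\ge D_0$, and let $f^*$ be a conditional density with mean $b^*\in\mathcal P_D$ and $\|f^*-f\|_{k+1,\rho}\le\delta$. Then, for every $x$, $f^*(\cdot|x)$ is the density of*
$$
P(x)+e^{-\lambda|x-t|^2/2}\,\Sigma^{1/2}Z.\tag{2.2}
$$
*Here $P\in\mathcal P_D$, $\Sigma$ is positive semidefinite, the law of $(P,\lambda,t,\Sigma)$ does not depend on $x$, and $Z$ is an independent standard normal vector. Moreover, $d_{\rm KL}(F,\mathcal M_D)\le d_{\rm KL}(F,f^*)$.*

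The proof sets aside a small multiple of $p_0$ and approximates the rest of the density by random polynomials with the correct mean. Once the error is below a fixed threshold, Proposition 2.1 removes it entirely. This is why the degree can stop growing.

**Example 2.1.** Let $f(y|x)=\sum_{j=1}^J\pi_j(x)\phi(y,\mu_j,\Sigma_j)$, where the probabilities $\pi_j(x)$ are smooth and positive. This includes the logit models of Norets (2010). A derivative of order $j$ of a normal density is at most $C\langle y\rangle^j$ times that density. Also, $y'\nabla\log\rho$ is a weighted average of the terms $-y'\Sigma_j^{-1}(y-\mu_j)$. Assumption 2.1 holds with $\tau=-1$.

**Example 2.2.** Let $f$ be a finite mixture of multivariate Student densities with $q>2$ degrees of freedom. The positive probabilities, the locations and the positive definite scale matrices may be any smooth functions of $x$. Direct differentiation gives Assumption 2.1 with $\tau=1$. The assumption continues to hold if normal components with smooth means and covariance matrices are added.

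Part 1 of the assumption implies $f(y|x)\asymp\rho(y)$. As Example 2.2 shows, this is mild for polynomial tails. It is restrictive for thin tails. For instance, it excludes a single normal regression with a nonconstant variance.

## 3. Finite mixtures with log-quadratic variances

The following proposition is the main result.

**Proposition 3.1.** *Suppose Assumption 2.1 holds.*

*(i) $d_{\rm KL}(F,\mathcal M_D)=0$ for some finite $D$ if and only if $b$ is a polynomial.*

*(ii) If $b$ is infinitely differentiable on $X$, then for every $\eta>0$ and all sufficiently large $D$,*
$$
(1-\eta)\Gamma_D\le d_{\rm KL}(F,\mathcal M_D^*)\le d_{\rm KL}(F,\mathcal M_D)\le(1+\eta)\Gamma_D .
$$

To first order, the error depends on $f$ only through its first two conditional moments. If $b$ is analytic in a neighborhood of $X$, the error decreases exponentially in $D$, although $f$ may have only finitely many derivatives. Part (ii) also shows that arbitrary variance functions give no first-order gain over log-quadratic ones.

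The upper bound is obtained by tilting $f$ until its mean is a polynomial and applying Proposition 2.2. The lower bound does not follow merely from the fact that every mixture has a polynomial mean, because closeness in the KL distance does not imply closeness of means. Its proof uses the fact that a polynomial which is large at one point is large on a set of controlled measure.

### 3.1. Bounds in the number of components

The variances in (2.2) can be arbitrarily close to zero. To obtain a rate in $m$, I add a common constant to them.

**Corollary 3.1.** *Suppose Assumption 2.1 holds with $\tau<1$ and $b$ is a polynomial. There is a fixed $D$ such that, for every $m\ge2$, some mixture*
$$
p(y|x)=\sum_{j=1}^m\alpha_j\phi\bigl(y,P_j(x),\sigma^2I+e^{-\lambda_j|x-t_j|^2}\Sigma_j\bigr),
$$
*with $P_j\in\mathcal P_D$ and positive semidefinite $\Sigma_j$, satisfies*
$$
d_{\rm KL}(F,p)\le C\,m^{-4/(4+d)}(\log m)^{C}.
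$$

The number of parameters is proportional to $m$. The dimension of $x$ does not appear in the power of $m$, although it affects $D$, the constants and the required smoothness.

## 4. Simpler variances and thinner tails

This section gives necessary conditions for approximation at a fixed degree. Assumption 2.1 is not imposed, and functions of $x$ are identified when they agree almost everywhere.

**Proposition 4.1.** *Suppose $E|y|^2<\infty$ and $d_{\rm KL}(F,p_i)\to0$ for a sequence $p_i\in\mathcal M_D^*$. Then $b\in\mathcal P_D$. In addition:*

*(i) If the component covariance matrices are constant, then $V$ is a polynomial.*

*(ii) If they have the form $e^{\beta_j'x}\Sigma_j$, then $\operatorname{tr}V$ is real analytic in the interior of $X$.*

*(iii) If they are diagonal, then the off-diagonal entries of $V$ are polynomials.*

*(iv) If $E\,e^{A|y|^2}<\infty$ for every $A$, then $V$ is a polynomial.*

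Part (i) is the familiar moment restriction of random coefficient models [Beran and Hall (1992)] and is included for comparison.

**Example 4.1.** Let $\rho(y)\propto\exp(-\langle y\rangle^{1-\tau})$ with $\tau<1$, and let $\zeta$ be a smooth compactly supported function with a positive integral. Put
$$
f(y|x)=\rho(y)+a(x)\,\frac{\partial^2\zeta(y)}{\partial y_1\partial y_l},
$$
where $a$ is small, infinitely differentiable and zero near the origin, but not identically zero. Then $b=0$, and $V_{1l}$ is a constant plus a nonzero multiple of $a$.

For $\tau\ge-1$, Proposition 3.1 gives $d_{\rm KL}(F,\mathcal M_D)=0$ for some $D$. Taking $l=1$ shows that constant or log-linear variances cannot achieve this at any degree. Taking $l=2$ shows the same for diagonal covariance matrices. For $\tau<-1$, parts 1 and 2 of Assumption 2.1 still hold, but $d_{\rm KL}(F,\mathcal M_D^*)>0$ for every $D$ by part (iv). Thus normal tails are the exact boundary in the scale indexed by $\tau$.

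**Example 4.2.** No single degree works for all targets, even when $b=0$. Let $d=1$ and $y=s(x)u$, where $u$ is independent of $x$ and is an asymmetric mixture of two Student variables, with mean zero and variance one. Let $s$ be smooth and positive, equal to $\eta$ on a subcube $X_1$ and to $1$ on a subcube $X_2$.

If $d_{\rm KL}(F,\mathcal M_D^*)=0$, then $y$ has the representation (A.7) in the Appendix. It gives $EP(x)^2\le\eta^2$ on $X_1$, and so $E\sup_XP^2\le C_D\eta^2$ by the equivalence of norms on $\mathcal P_D$. Conditioning on $x\in X_2$ places $u$ within $L^2$ distance $C_D^{1/2}\eta$ of a symmetric variable. This is impossible for small $\eta$.

## 5. Comparison with Norets (2010) and related work

The closest earlier result is Corollary 5.2 in Norets (2010). It treats a univariate response, constant probabilities and constant variances, and its polynomials come from the Stone–Weierstrass theorem with no bound on their degree. Proposition 4.1(i) shows that their degree must in general diverge. Here the response is multivariate, and a log-quadratic variance removes the need for a growing degree, apart from what the regression function itself requires. Norets assumes much less smoothness and allows bounded supports, so his results are not special cases of mine.

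Norets and Pati (2017) obtain nearly minimax estimation rates for gated mixtures. Pelenis (2014) combines a parametric regression function with a flexible error density, which is the setting of Proposition 3.1(i). Both use covariate-dependent probabilities. I do not claim that (1.1) needs fewer parameters than their models.

Several ingredients of the proofs are known. Location–scale normal mixtures are not identified [Teicher (1960)]. The heat equation behind this fact slows parameter estimation in Ho and Nguyen (2016) and Ho, Yang and Jordan (2022), whereas here it is the source of flexibility. The transport map is constructed by the method of Moser (1965). The use of one wide normal component to control the KL distance follows Norets (2010). Corollary 3.1 uses Maurey's sampling argument [see Barron (1993)].

## 6. Discussion

The results suggest two points for the specification of mixtures with constant probabilities.

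First, heteroscedastic components do more than accommodate a changing spread. They can also reproduce changes in skewness, modality and dependence. This gives a further reason for the use of such components, which Villani, Kohn and Giordani (2009) recommend for gated mixtures.

Second, the form of the heteroscedasticity matters. A quadratic term in the log variance is sufficient and a linear index is not. With a multivariate response, the components must be allowed to be correlated.

These conclusions concern approximation only. The threshold $D_0$ can be large, and the proof gives no useful numerical value for it. I do not know whether the rate in Corollary 3.1 is optimal, or whether (1.2) extends to thin tails whose rate of decay changes with $x$.

## Appendix

Throughout, $\zeta$ denotes a smooth function with values in $[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two, in whichever dimension is needed. Assumption 2.1 gives $\int|y|^{q_0}\rho\,dy<\infty$ for some $q_0>2$, and
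$$
f\asymp\rho,\qquad|\nabla\ell|\le1,\qquad|\nabla\log\ell|+|\nabla\log\rho|\le C/\ell.\tag{A.1}
$$
Thus $\ell$ and $\rho$ change by bounded factors along any curve on which $\int|dy|/\ell(y)$ is bounded. In particular, they do so on each ball $|y-z|\le\ell(z)/2$.

The product and chain rules give
$$
\|h_1h_2\|_{r,\omega_1\omega_2}\le C\|h_1\|_{r,\omega_1}\|h_2\|_{r,\omega_2},\qquad
\|h(\Phi(y,x),x)\|_{r,\omega}\le C\|h\|_{r,\omega}.\tag{A.2}
$$
The second inequality holds whenever $\|\Phi-y\|_{r,\ell}\le C$, $\ell(\Phi)\asymp\ell(y)$ and $\omega(\Phi)\asymp\omega(y)$. Lemmas A.1–A.4 are proved at the end of the Appendix.

**Proof of Proposition 2.1.** Let $n$ be the odd number among $d_x$ and $d_x+1$. If $n>d_x$, identify $X$ with $X\times\{0\}\subset R^n$. Take $A$ from Lemma A.2 and the probability measure $\kappa$ from Lemma A.3. Choose a basis $S_i$ of the symmetric $d\times d$ matrices consisting of positive definite matrices of norm at most $1/(16A)$.

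Let $\theta=(i,z,\mu,v,t,\lambda)$, where $z,\mu\in R^d$, $t\in R^n$ and $v,\lambda>0$. Define
$$
\phi_\theta(y|x)=\phi\bigl(y,\mu,\ell(z)^2e^{-v-\lambda|x-t|^2}S_i\bigr).
$$
An extra coordinate of $t$ only multiplies the covariance matrix by a constant, so $\phi_\theta$ has the form in (1.1). Let $G$ be uniform in $i$ and proportional to
$$
\rho(z)\ell(z)^{-d}\,\zeta\Bigl(\frac{2(\mu-z)}{\ell(z)}\Bigr)\,(1+v)^{-3/2}\,\zeta\Bigl(\frac t{2n}\Bigr)\,dz\,d\mu\,dv\,dt\,\kappa(d\lambda).\tag{A.3}
$$
This measure is finite because $\rho$ is integrable.

*Part (i).* In the integral defining $p_0$, substitute $x+t$ for $t$. Then $x$ appears only in $\zeta((x+t)/(2n))$, whose derivatives have bounded integrals over $t$. The integral over $\mu$ equals $E\,\zeta(2(y-z-\xi)/\ell(z))$, where $\xi$ is centered normal with covariance at most $\ell(z)^2I/(16A)$. With $u=|y-z|/\ell(z)$, its derivatives of order $j$ in $y$ are bounded by
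$$
C\ell(z)^{-j}\Pr\{|\xi|\ge(u-1)\ell(z)\}\le C\ell(z)^{-j}e^{-Au^2}.
$$
The last step is trivial for $u\le2$, and for $u>2$ it follows from $Ee^{|Z|^2/4}<\infty$. Integration and Lemma A.2 give $|\partial_x^i\partial_y^jp_0|\le C\rho\ell^{-j}$ for $i+j\le k+3$.

*Part (ii).* Write $\|h\|=\|h\|_{k,\rho}$. Lemma A.1 gives $h=\operatorname{div}J$ with $\|J\|_{k,\rho\ell}\le C\|h\|$. Integration by parts and (2.1) give $\int J\,dy=0$. Applying the lemma to each coordinate of $J$ yields a matrix function $w$ such that $h=\operatorname{div}\operatorname{div}w$. Expanding the symmetric part of $w$ in the basis $S_i$, we obtain scalar functions $w_i$ with
$$
h=\sum_iL_iw_i,\qquad L_i=\tfrac12\operatorname{tr}(S_i\nabla_y^2),\qquad\|w_i\|_{k,\rho\ell^2}\le C\|h\|.
$$

Next, localize in $y$. Let
$$
\Lambda(y)=\int\zeta\Bigl(\frac{4(y-z)}{\ell(z)}\Bigr)\ell(z)^{-d}dz .
$$
By (A.1), $\Lambda\asymp1$ and $\|\Lambda\|_{k,1}<\infty$. For each $(i,z)$ put
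$$
L=\ell(z)^2L_i,\qquad W(y,x)=\zeta\Bigl(\frac{4(y-z)}{\ell(z)}\Bigr)\frac{w_i(y,x)}{\ell(z)^2\Lambda(y)} .
$$
Then
$$
h=\sum_i\int LW\,\ell(z)^{-d}\,dz.\tag{A.4}
$$
The functions $W$ and $L^2W$ vanish unless $|y-z|\le\ell(z)/2$. Since $n+5\le k$, their derivatives in $x$ of orders $0,\dots,n+1$ are bounded by $C\rho(z)\|h\|$.

Fix a smooth $\chi$ on $[0,1]$ that vanishes near $1$ and satisfies $\chi(0)=1$, $\chi'(0)=0$ and $\int\chi=0$. Then $\int\chi''=0$ as well. Let $e^{sL}$ denote convolution in $y$ with $\phi(\cdot,0,s\ell(z)^2S_i)$. The heat equation $\partial_se^{sL}=e^{sL}L$ and two integrations by parts give
$$
\int_0^1\chi''(s)e^{sL}W\,ds=LW+\int_0^1\chi(s)e^{sL}L^2W\,ds .
$$
That is,
$$
LW(y,x)=\int\!\!\int_0^1\phi\bigl(y,\mu,s\ell(z)^2S_i\bigr)\bigl[\chi''(s)W(\mu,x)-\chi(s)L^2W(\mu,x)\bigr]ds\,d\mu.\tag{A.5}
$$

Apply Lemma A.3 to each of the two products in brackets. It gives a function $\nu_{i,z,\mu}(v,t)$, which does not depend on $x$, such that
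$$
LW(\cdot,x)=\int\phi_\theta(\cdot|x)\,\nu_{i,z,\mu}(v,t)\,d\mu\,dv\,dt\,\kappa(d\lambda),\qquad
|\nu_{i,z,\mu}(v,t)|\le C\rho(z)\|h\|(1+v)^{-3/2}.
$$
This function is jointly measurable because the construction in the lemma is linear and bounded. Both cutoffs in (A.3) equal one on its support. Define $H$ as $\nu_{i,z,\mu}(v,t)(1+v)^{3/2}/\rho(z)$ divided by the normalizing factor of $G$. The claim follows from (A.4). ∎

**Proof of Proposition 2.2.** Fix $\varepsilon>0$ so small that $\tilde f=f-\varepsilon p_0\ge f/2$. Then $\tilde f\asymp\rho$ and $\|\tilde f\|_{k+3,\rho}<\infty$. For every $x$, the function $\tilde f(\cdot|x)$ has mass $1-\varepsilon$ and first moment $b(x)-\varepsilon\bar\mu$, where $\bar\mu$ is the constant mean of $p_0$. Constants below do not depend on $D$, $\delta$, $f^*$ or the integer $N$ introduced shortly.

*Transport.* Lemma A.1 gives fields $J_a$, $a=1,\dots,d_x$, with $\operatorname{div}J_a=\partial\tilde f/\partial x_a$ and $\|J_a\|_{k+2,\rho\ell}<\infty$. For $s\in[0,1]$ set
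$$
v_s(y,x)=-\sum_ax_aJ_a(y,sx)\big/\tilde f(y|sx).
$$
Then $\|v_s\|_{k+2,\ell}\le C$ and
$$
\partial_s\tilde f(y|sx)+\operatorname{div}\{\tilde f(y|sx)v_s(y,x)\}=0 .
$$
Let $y_s$ solve $\dot y_s=v_s(y_s,x)$ with $y_0=z$, and put $T(z,x)=y_1$. The field is globally Lipschitz in $y$, so $T(\cdot,x)$ is a diffeomorphism. By the last display, $\tilde f(y_s|sx)\det\nabla_zy_s$ is constant in $s$. Thus $T(\cdot,x)$ maps the measure $\tilde f(z|0)dz$ to $\tilde f(y|x)dy$.

Since $|\dot y_s|\le C\ell(y_s)$, we have $\ell(y_s)\asymp\ell(z)$ and $|y_s-z|\le C\ell(z)$. For $1\le i+j\le k+2$, the derivative $\partial_x^i\partial_z^jy_s$ solves a linear equation with the bounded coefficient $\nabla_yv_s$. By induction on $i+j$, the forcing term is $O(\ell(z)^{1-j})$. Gronwall's inequality gives $\|T-z\|_{k+2,\ell}\le C$. The backward flow gives the same bound for the inverse $T^{-1}(y,x)$.

*Polynomial approximation.* Let $B_N$ be the tensor product Bernstein operator of degree $N$ in each coordinate of $x$. It is linear, preserves constants and satisfies the standard bound $\|B_Ng-g\|_{C^r}\le C_rN^{-1/2}\|g\|_{C^{r+1}}$. Applying this bound to the $z$-derivatives of $T-z$ gives
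$$
\|B_NT-T\|_{k+1,\ell}\le CN^{-1/2}.
$$
Choose a smooth compactly supported $\psi$ with $\int\psi(z)\tilde f(z|0)dz=1$, and define
$$
P_z(x)=B_NT(z,x)+\psi(z)\,[b^*(x)-B_Nb(x)].
$$
If $D\ge Nd_x$, then $P_z\in\mathcal P_D$. By linearity, $\int P_z(x)\tilde f(z|0)dz=b^*(x)-\varepsilon\bar\mu$. Also, $\|b^*-B_Nb\|_{C^{k+1}}\le C(\delta+N^{-1/2})$. By (A.2), we can therefore write
$$
P_z(x)=\Phi(T(z,x),x),\qquad\Phi(y,x)=y+e(y,x),\qquad\|e\|_{k+1,\ell}\le C(\delta+N^{-1/2}).
$$

For small $\delta$ and large $N$, we have $|e|\le\ell/2$ and $|\nabla_ye|\le1/2$. Then $\Phi(\cdot,x)$ is a diffeomorphism by the contraction principle. Differentiating $\Phi^{-1}+e(\Phi^{-1},x)=y$ repeatedly gives $\|\Phi^{-1}-y\|_{k+1,\ell}\le C$.

Let $g(\cdot|x)$ be the density of the image of $\tilde f(z|0)dz$ under $z\mapsto P_z(x)$. The change of variables formula gives
$$
(g-\tilde f)(\Phi(y,x)|x)=\tilde f(y|x)\Bigl[\frac1{\det(I+\nabla_ye)}-1\Bigr]-\int_0^1e'\nabla_y\tilde f(y+se|x)\,ds .
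$$
By (A.2), the right-hand side has $\|\cdot\|_{k,\rho}$ norm at most $C\|e\|_{k+1,\ell}$. Composition with $\Phi^{-1}$ yields $\|g-\tilde f\|_{k,\rho}\le C(\delta+N^{-1/2})$.

*Removing the error.* The function
$$
h=f^*-g-\varepsilon p_0=(f^*-f)+(\tilde f-g)
$$
satisfies (2.1), and $\|h\|_{k,\rho}\le C(\delta+N^{-1/2})$. Fix $\delta$ and $N$ so that Proposition 2.1 gives $|H|\le\varepsilon$, and put $D_0=Nd_x$. Then
$$
f^*=g+\int\phi_\theta\,[\varepsilon+H(\theta)]\,G(d\theta).\tag{A.6}
$$
Both terms have nonnegative mixing measures that do not depend on $x$, and their total mass is one. This proves (2.2), with $\Sigma=0$ in the first term.

*Finite mixtures.* Convolve $g$ in (A.6) with $\phi(\cdot,0,\sigma^2I)$. The result is an integral of components of $\mathcal M_D$ against a probability measure, so it belongs to their closed convex hull in $L^1(dy\,F(dx))$. It tends to $f^*$ in that space as $\sigma\to0$. Hence some sequence $p_i\in\mathcal M_D$ converges to $f^*$ almost everywhere.

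For $\eta\in(0,1)$, let $\tilde p_i=(1-\eta)p_i+\eta\phi(y,0,I)\in\mathcal M_D$. Then $\log(f/\tilde p_i)\le C_\eta+|y|^2/2$, which is integrable. Fatou's lemma gives
$$
\limsup_i d_{\rm KL}(F,\tilde p_i)\le d_{\rm KL}(F,f^*)-\log(1-\eta).
$$
Letting $\eta\to0$ completes the proof. ∎

**Proof of Proposition 3.1.** If $b$ is a polynomial, Proposition 2.2 with $f^*=f$ gives $d_{\rm KL}(F,\mathcal M_D)=0$ for all large $D$. The converse in part (i) follows from Proposition 4.1. It remains to prove part (ii) when $b$ is not a polynomial, so that $\Gamma=\Gamma_D>0$ for all $D$.

Let $b_D$ attain the minimum in (1.2), and put $e_D=b-b_D$. The matrix $V$ is continuous and positive definite on $X$, so $\|e_D\|^2_{L^2(F)}\asymp\Gamma$. By Jackson's theorem, $\Gamma$ decreases faster than any power of $D$. Apply the norm inequality of Lemma A.4 to each term of $e_D=\sum_{i\ge D}(b_{i+1}-b_i)$. It follows that $\|e_D\|_{C^r}\to0$ for every $r$.

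*Upper bound.* For a constant $R$, let
$$
\psi(y,x)=y\zeta(y/R)-E[y\zeta(y/R)|x],\qquad C_R(x)=E[y\psi'|x],\qquad V_R(x)=E[\psi\psi'|x].
$$
Both matrices converge to $V$ uniformly as $R\to\infty$. Fix a large $R$ and set
$$
f^*=f\cdot(1-\psi'C_R^{-1}e_D).
$$
For large $D$ this is a conditional density with mean $b_D$, and $\|f^*-f\|_{k+1,\rho}\to0$. The variable $\psi'C_R^{-1}e_D$ has mean zero and tends to zero uniformly. Proposition 2.2 and an expansion of the logarithm give
$$
d_{\rm KL}(F,\mathcal M_D)\le\frac{1+o(1)}2\int(C_R^{-1}e_D)'V_R(C_R^{-1}e_D)\,F(dx).
$$
If $R$ was chosen large enough, this is eventually at most $(1+\eta)\Gamma$.

*Lower bound.* Put $\gamma=V^{-1}e_D$. The first-order condition for $b_D$ is $\int\gamma'P\,F(dx)=0$ for all $P\in\mathcal P_D$. For every $r$, the Gagliardo–Nirenberg inequality gives
$$
\|e_D\|_\infty\le C_r\|e_D\|_{L^2}^{2r/(2r+d_x)}\|e_D\|_{C^r}^{d_x/(2r+d_x)}.
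$$
Thus $\|\gamma\|_\infty\le\Gamma^{1/2-o(1)}$. We also have $D\le\Gamma^{-o(1)}$.

Choose $\beta$ with $1/(2q_0-2)<\beta<1/2$. For a large constant $C_1$, now set
$$
R=\Gamma^{-\beta},\qquad K=C_1(D+1)^{2d_x}R\,\|\gamma\|_\infty .
$$
Then $K\to0$, $KR^{-q_0}=o(\Gamma)$ and, eventually, $\|b_D\|_\infty\le R$. Define
$$
\Psi(y,x)=\gamma(x)'(y-b_D(x))\,1\{|y|\le3R\}-K\,1\{|y|\ge R/2\}.
$$
Note that $\|\Psi\|_\infty\to0$.

I claim that $E\Psi\le0$ under each component of $\mathcal M_D^*$, with $x$ drawn from $F$. Under a component, $y=P(x)+\xi$ with $\xi$ symmetric given $x$.

Suppose first that $\|P\|_\infty\le R$. Then
$$
1\{|y|\le3R\}=1\{|\xi|\le2R\}+1\{|\xi|>2R,\ |y|\le3R\}.
$$
By symmetry, $E[(y-b_D)1\{|y|\le3R\}|x]$ differs from $P-b_D$ by at most $6R\Pr(|\xi|>2R\,|x)$. The event $|\xi|>2R$ implies $|y|>R$, and $P-b_D$ is orthogonal to $\gamma$. Therefore
$$
E\Psi\le(6R\|\gamma\|_\infty-K)\Pr(|y|\ge R/2)\le0 .
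$$
If instead $\|P\|_\infty>R$, then Lemma A.4 gives
$$
E\Psi\le4R\|\gamma\|_\infty-cK(D+1)^{-2d_x}\le0 .
$$
This proves the claim.

Consequently, $E_p(1+\Psi)\le1$ for every $p\in\mathcal M_D^*$. Jensen's inequality applied to $(1+\Psi)p/f$ gives
$$
d_{\rm KL}(F,p)\ge E_F\log(1+\Psi)\ge E_F\Psi-\frac{1+o(1)}2E_F\Psi^2 .
$$
The moment of order $q_0$ gives $E_F\Psi=2\Gamma+O(KR^{-q_0})=2\Gamma+o(\Gamma)$. Furthermore,
$$
E_F[\gamma'(y-b_D)]^2=\int[\gamma'V\gamma+(\gamma'e_D)^2]\,F(dx)=2\Gamma+o(\Gamma),
$$
and the second term of $\Psi$ has second moment $O(K^2R^{-q_0})=o(\Gamma)$. Hence $E_F\Psi^2\le2\Gamma+o(\Gamma)$. We conclude that $d_{\rm KL}(F,p)\ge\Gamma-o(\Gamma)$, uniformly in $p$. ∎

**Proof of Corollary 3.1.** It is enough to consider large $m$. Let $\sigma=m^{-1/(4+d)}$, and let $\bar p$ be the convolution of $f$ with $\phi(\cdot,0,\sigma^2I)$. Take $R$ to be a large enough power of $\log m$ that $f(\cdot|x)$ and $\bar p(\cdot|x)$ give probability at most $C/m$ to $|y|>R$.

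On $|y|\le R$, the ratio $\sigma/\ell(y)$ tends to zero uniformly. Taylor's formula and (A.9) then give
$$
|\bar p-f|\le C\sigma^2E\Bigl[|Z|^2\sup_{0\le s\le1}(\rho\ell^{-2})(y+s\sigma Z)\Bigr]\le C\sigma^2\rho(y)\ell(y)^{-2}.
$$
It follows that $\int(\sqrt{\bar p}-\sqrt f)^2dy\le C\sigma^4+C/m$.

Represent $f$ by (2.2), draw $m-1$ components independently, and add $\sigma^2I$ to their covariance matrices. Their average $\hat p$ has expectation $\bar p$. Each component is bounded by $\sigma^{-d}$, so the variance of $\hat p$ is at most $C\bar p/(m\sigma^d)$. Therefore
$$
E\int(\sqrt{\hat p}-\sqrt{\bar p})^2\,dy\,F(dx)\le CR^d/(m\sigma^d)+C/m .
$$
Choose a realization that satisfies this bound, and put $p=(1-1/m)\hat p+\phi(y,0,mI)/m$. Then
$$
\int(\sqrt p-\sqrt f)^2dy\,F(dx)\le CR^dm^{-4/(4+d)},\qquad\log\frac fp\le C\log m+\frac{|y|^2}{2m}.
$$
Now integrate the elementary inequality
$$
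f\log(f/p)-f+p\le C(\sqrt f-\sqrt p)^2\{1+\log^+(f/p)\}.
$$
On $f>p$ we have $(\sqrt f-\sqrt p)^2\le f$, so the term $|y|^2/(2m)$ contributes at most $C/m$. The remaining terms give the stated bound. ∎

**Proof of Proposition 4.1.** Draw a component from $p_i$ and, independently, $x$ from $F$. Let $P_i$ be the component's mean function and $S_i$ its covariance matrix at $x$. Set $y_i=P_i(x)+S_i^{1/2}Z$. By Pinsker's inequality, $(y_i,x)$ converges in distribution to $F$.

Lemma A.4 gives $\Pr(\|P_i\|_\infty>R)\le C_D\Pr(|y_i|\ge R/2)$, so $P_i$ is tight. Then $S_i^{1/2}Z$ is tight, and so is $S_i$. Along a subsequence, $(P_i,S_i,x,Z)$ converges in distribution. In the limit, $F$ is the law of $(y,x)$ with
$$
y=P(x)+S^{1/2}Z,\tag{A.7}
$$
where $P\in\mathcal P_D$ is independent of $x$, and $Z$ is independent of $(P,S,x)$.

We have $E|P(x)|^2+E\operatorname{tr}S=E|y|^2<\infty$, so the coefficients of $P$ have finite second moments. It follows that $b=EP\in\mathcal P_D$ and that $V(x)-E[S|x]$ is a polynomial.

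In case (i), $S$ is independent of $x$. In case (iii), $S$ is diagonal. In case (iv), $S=0$ almost surely, because $E[e^{A|y|^2}|P,S,x]$ is infinite when $\|S\|>1/(2A)$. These three parts follow.

In case (ii), $\operatorname{tr}S_i=s_i(x)$ for a random function $s_i(x)=e^{a+\beta'x}$ whose coefficients are independent of $x$. Let $X'$ be a compact subset of the interior of $X$. If $s_i>R$ at a point of $X'$, then $s_i>R$ on a half-ball in $X$ of a fixed radius. Thus $\sup_{X'}s_i$ is tight. Nonnegative convex functions that are locally uniformly bounded are locally uniformly Lipschitz, so $s_i$ is tight for locally uniform convergence.

The functions $e^{a+\beta'x}$, together with zero, form a closed set in this topology. Indeed, if a locally bounded sequence has a positive limit at one point, its slopes are bounded. Passing to a further subsequence, we get $\operatorname{tr}S=s(x)$, where $s$ belongs to this set and is independent of $x$. Hence $E[\operatorname{tr}S|x]$ is the Laplace transform of a positive measure and is finite almost everywhere on $X$. Its domain is convex, so it is finite and analytic throughout the interior of $X$. ∎

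**Lemma A.1.** *Suppose Assumption 2.1 holds, $\omega$ is $\rho$ or $\rho\ell$, $\|h\|_{r,\omega}<\infty$, and $\int h\,dy=0$ for all $x$. Then $h=\operatorname{div}_yJ$ for a field with $\|J\|_{r,\omega\ell}\le C\|h\|_{r,\omega}$.*

*Proof.* For $y\ne0$, let
$$
J_0(y,x)=-y\int_1^\infty h(sy,x)s^{d-1}ds .
$$
Then $\operatorname{div}J_0=-\int_1^\infty\partial_s[s^dh(sy,x)]\,ds=h$.

Take $|y|\ge1$ and $s\ge1$. Since $\ell(sy)\asymp s^\tau\ell(y)$,
$$
|\partial_x^i\partial_y^j[h(sy,x)]|\le C\|h\|_{r,\omega}\,s^{(1-\tau)j}\ell(y)^{-j}\omega(sy).
$$
Part 2 of the assumption bounds $\omega(sy)/\omega(y)$ by $Cs\exp\{-c|y|^{1-\tau}(s^{1-\tau}-1)\}$ if $\tau<1$, and by $Cs^{1-d-q}$ if $\tau=1$. In both cases,
$$
\int_1^\infty s^{(1-\tau)r+d-1}\omega(sy)\,ds\le C\omega(y)\ell(y)/|y| .
$$
As $1/|y|\le C/\ell(y)$, the field $J_0$ satisfies the required bounds on $|y|\ge1$.

The remainder
$$
h_0=h-\operatorname{div}[(1-\zeta)J_0]=\zeta h+J_0'\nabla\zeta
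$$
is supported in $[-2,2]^d$ and has $C^r$ norm at most $C\|h\|_{r,\omega}$. Its integral is zero because $\omega\ell|y|^{d-1}\to0$ at infinity.

Fix a smooth probability density $\psi$ supported in $[-2,2]$. For $a=1,\dots,d$, define
$$
h_a=\psi(y_a)\int h_{a-1}\,dy_a,\qquad \tilde J_a=\int_{-\infty}^{y_a}(h_{a-1}-h_a)\,dy_a .
$$
Then $h_d=0$, so $\operatorname{div}\tilde J=h_0$. The field $\tilde J$ is supported in the same cube and has $C^r$ norm at most $C\|h\|_{r,\omega}$. Take $J=(1-\zeta)J_0+\tilde J$. ∎

**Lemma A.2.** *Suppose Assumption 2.1 holds, and write $u=|y-z|/\ell(z)$. There is $A>0$ such that*
$$
\int\rho(z)\ell(z)^{-j-d}e^{-Au^2}dz\le C\rho(y)\ell(y)^{-j},\qquad0\le j\le k+3.\tag{A.8}
$$
*If $\tau<1$, then also*
$$
\Bigl|\log\frac{\rho(y)}{\rho(z)}\Bigr|+\Bigl|\log\frac{\ell(y)}{\ell(z)}\Bigr|\le C(u+u^2).\tag{A.9}
$$

*Proof.* By (A.1), inequality (A.9) follows from a bound on the integral of $1/\ell$ along the segment from $z$ to $y$.

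If $-1\le\tau\le0$, then $1/\ell$ is 1-Lipschitz and $\ell\le1$, so this integral is at most $u+u^2$. Now let $0<\tau<1$. If $|y-z|\le\langle z\rangle/2$, the integral is at most $2u$. Otherwise it is at most $C|y-z|^{1-\tau}\le Cu$. This proves (A.9).

For $\tau<1$, (A.9) also gives $1+|y-z|/\ell(y)\le Ce^{Cu^2}$. For large $A$, the integrand in (A.8) is therefore at most
$$
C\rho(y)\ell(y)^{-j-d}\bigl(1+|y-z|/\ell(y)\bigr)^{-d-1},
$$
and (A.8) follows.

For $\tau=1$, the integrand is at most $C\langle z\rangle^{-q-2d-j}e^{-Au^2}$. The region $\langle z\rangle\ge\langle y\rangle/2$ contributes at most $C\langle y\rangle^{-q-d-j}$. On its complement, $u\ge\langle y\rangle/(2\langle z\rangle)$, so the integrand is at most $C\langle y\rangle^{-q-2d-j}$. The complement has volume at most $C\langle y\rangle^d$, which gives (A.8). ∎

**Lemma A.3.** *Let $n$ and the embedding $X\subset R^n$ be as in the proof of Proposition 2.1, and let*
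$$
\kappa(d\lambda)=(4\pi)^{-1/2}\lambda^{-3/2}e^{-1/(4\lambda)}d\lambda,\qquad\lambda>0 .
$$
*Suppose $a$ is smooth on $[0,1]$, vanishes near $1$ and has integral zero. For each $g\in C^{n+1}(X)$ there is a function $\nu(v,t)$ on $(0,\infty)\times R^n$, depending linearly on $g$, such that*
$$
|\nu(v,t)|\le C\|g\|_{C^{n+1}}(1+v)^{-3/2}\,1\{|t|\le2n\}.
$$
*For every $x\in X$, the image of the signed measure $\nu(v,t)\,dv\,dt\,\kappa(d\lambda)$ under the map $s=e^{-v-\lambda|x-t|^2}$ is $a(s)g(x)\,ds$.*

*Proof.* By higher-order reflection and a cutoff, extend $g$ linearly and boundedly to a $C^{n+1}$ function on $R^n$ supported in $|t|\le2n$.

Put $U(v)=\int_{e^{-v}}^1a(s)ds$ for $v\ge0$ and $U(v)=0$ for $v<0$. This function is smooth. Since $\int a=0$, it and each of its derivatives are $O(e^{-v})$. For $z>0$, its Laplace transform satisfies
$$
z\hat U(z)=\int_0^1s^za(s)\,ds .
$$
Define the Marchaud half-derivatives
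$$
U_j(v)=\frac1{2\sqrt\pi}\int_0^\infty[U^{(j)}(v)-U^{(j)}(v-u)]\,u^{-3/2}du .
$$
They vanish for $v<0$. Splitting the integral at $u=1$ shows that $|U_j(v)|\le C(1+v)^{-3/2}$. Since $\int_0^\infty(1-e^{-zu})u^{-3/2}du=2\sqrt{\pi z}$, their Laplace transforms are $z^{j+1/2}\hat U(z)$.

Let $n_0=(n+1)/2$, which is an integer. I use two classical formulas for the Poisson kernel [Stein (1970), Chapter III]. First, $\int e^{-z\lambda}\kappa(d\lambda)=e^{-\sqrt z}$. Second, the Fourier transform of $e^{-\sqrt z|t|}$ on $R^n$ is $c_n\sqrt z\,(z+|\xi|^2)^{-n_0}$ for a constant $c_n>0$. With $\Delta$ the Laplacian in $t$, define
$$
\nu(v,t)=c_n^{-1}\sum_{j=0}^{n_0}\binom{n_0}jU_j(v)\,(-\Delta)^{n_0-j}g(t).
$$
The stated bound holds. For every $z>0$,
$$
\begin{aligned}
\int e^{-zv-z\lambda|x-t|^2}\nu(v,t)\,dv\,dt\,\kappa(d\lambda)
&=c_n^{-1}\sqrt z\,\hat U(z)\int e^{-\sqrt z|x-t|}(z-\Delta)^{n_0}g(t)\,dt\\
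&=z\hat U(z)g(x)=\int_0^1s^za(s)g(x)\,ds .
\end{aligned}
$$
A finite signed measure on $(0,1]$ is determined by the integrals of $s^z$, $z>0$, so the lemma follows. ∎

**Lemma A.4.** *Let $P\in\mathcal P_D$, let $x$ be drawn from $F$, and let $\xi$ be symmetric given $x$. Then*
$$
\Pr\{|P(x)+\xi|\ge\|P\|_\infty/2\}\ge c(D+1)^{-2d_x},\qquad
\|P\|_{C^r}\le C_r(D+1)^{2r+d_x}\|P\|_{L^2(F)} .
$$

*Proof.* Markov's inequality for polynomials [DeVore and Lorentz (1993)] bounds each first derivative of $P$ on $X$ by $2D^2\|P\|_\infty$. Hence $|P|\ge\|P\|_\infty/2$ on a subcube of side $c(D+1)^{-2}$, which has probability at least $c(D+1)^{-2d_x}$. Given $x$, the event $\xi'P(x)\ge0$ has probability at least $1/2$ and implies $|P(x)+\xi|\ge|P(x)|$. This proves the first inequality.

The same subcube gives $\|P\|_\infty\le C(D+1)^{d_x}\|P\|_{L^2(F)}$. Repeated use of Markov's inequality proves the second. ∎

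## References

Barrientos, A. F., Jara, A. and Quintana, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Anal.* **7** 277–310.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20** 1970–1984.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44** 2726–2755.

Ho, N., Yang, C.-Y. and Jordan, M. I. (2022). Convergence rates for Gaussian mixtures of experts. *J. Mach. Learn. Res.* **23**. arXiv:1907.04377.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* **3** 79–87.

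Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120** 286–294.

Nguyen, H. D. (2026). Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

Nguyen, H. D., Nguyen, T., Chamroukhi, F. and McLachlan, G. (2020). Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. arXiv:2012.02385.

Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *Ann. Statist.* **38** 1733–1766.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33** 980–1012.

Norets, A. and Pelenis, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory* **30** 606–646.

Pati, D., Dunson, D. B. and Tokdar, S. T. (2013). Posterior consistency in conditional distribution estimation. *J. Multivariate Anal.* **116** 456–472.

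Pelenis, J. (2014). Bayesian regression with heteroscedastic error density and parametric mean function. *J. Econometrics* **178** 624–638.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

Teicher, H. (1960). On the mixture of distributions. *Ann. Math. Statist.* **31** 55–73.

Villani, M., Kohn, R. and Giordani, P. (2009). Regression density estimation using smooth adaptive Gaussian mixtures. *J. Econometrics* **153** 155–173.

Wade, S., Inácio, V. and Petrone, S. (2023). Bayesian dependent mixture models: A predictive comparison and survey. arXiv:2307.16298.
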